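# Optimal step sizes for block stochastic gradient descent for linear ill-posed problems under the power-type source condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known error bounds for block stochastic gradient descent (Block SGD) on general linear ill-posed problems stop improving at the source exponent $p=1/2$. We show that the choice of step sizes overcomes this saturation, and we determine by how much. For exact data, the best worst-case mean squared error after $k$ iterations has order $k^{-\min(2p,1)}$ for nonincreasing steps, $k^{-\min(2p,2)}$ for general deterministic steps, and $k^{-\min(2p,3)}$ for steps that depend on the drawn indices, the last up to logarithms at $p=3/2$. For blocks of size at least three, no other sampling scheme improves the last order. For noisy data, we find the number of iterations that is necessary and sufficient for order-optimal accuracy. We also give a step-size rule under which the discrepancy principle is order optimal for every $p>0$, with probability one.

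**Keywords:** stochastic gradient descent; ill-posed problems; saturation; step-size schedules; lower bounds; discrepancy principle

## 1. Introduction

This paper concerns the accuracy with which a stochastic iteration can recover a smooth solution of a linear ill-posed problem. Under a power-type source condition with exponent $p$, the optimal order of the squared error at noise level $\delta$ is $\delta^{4p/(2p+1)}$. The Landweber iteration attains this order for every $p>0$ [1]. We ask whether, and at what cost, a method that reads one block of the data per step can do the same.

Let $\mathcal X$ and $\mathcal Y=\mathcal Y_1\oplus\dots\oplus\mathcal Y_l$ be real Hilbert spaces, where $l\ge2$ and $r_i=\dim\mathcal Y_i<\infty$. Let $Q_i$ be the orthogonal projection onto $\mathcal Y_i$, let $A:\mathcal X\to\mathcal Y$ be bounded and linear, and put $A_i=Q_iA$. The task is to recover $x^\dagger$ from
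$$y^\delta=Ax^\dagger+\xi,\qquad \|\xi\|\le\delta. \tag{1.1}$$
Starting from $x_1^\delta=x_1$, the Block SGD method of Wang, Chen, Cheng and Jiang [2] draws independent uniform indices $i_j\in\{1,\dots,l\}$ and sets
$$x_{j+1}^\delta=x_j^\delta-\frac{\eta_j}{r_{i_j}}A^*Q_{i_j}(Ax_j^\delta-y^\delta). \tag{1.2}$$
For $\eta_j=c_0j^{-\alpha}$ and $\underline r=\min_i r_i$, the mean squared error bound stated in [2, Theorem 2.5] is
$$\mathbb E\|x_{k+1}^\delta-x^\dagger\|^2\le ck^{-2p(1-\alpha)}+\frac{c\delta^2}{l\underline r}k^{1-\alpha}+\frac{c}{\underline r^2}k^{-\min(3\alpha,1-\alpha)}\ln k+\frac{c\delta^2}{\underline r}k^{-\min(\alpha,1-\alpha)}. \tag{1.3}$$
However large $p$ is, this gives no better order than $k^{-1}$ for exact data, or $\delta$ for noisy data.

The same barrier appears elsewhere. It occurs in the analysis of Jin and Lu [3], and Jahn and Jin [4, Remark 2.1] asked whether it is intrinsic. Lu and Mathé [5] gave bounds for batches and general source conditions. For constant steps, Jin, Lu and Zhang [6] obtained the optimal order at $p=1/2$. Optimal orders under a posteriori stopping were recently proved by Jahn, Pillaud-Vivien and Schertzer [7] in a range of $p<1/2$, and by Jin [8] for a loping method under conditions corresponding to $p\le1/2$. Jin, Zhou and Zou [9] reached all $p>1/2$, but assumed a small initial step and mutually orthogonal rows. Step-size schedules have also been optimized for streaming regression with label noise [10] and for gradient noise of bounded variance [11]. Those models differ from (1.2), where the sampling noise is proportional to the residual.

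We replace (1.3) by a two-sided estimate for every deterministic schedule, and then optimize over all schedules and all sampling schemes. The saturation is caused by the first iterations. There the residual is large, and sampling errors enter directions that are damped very slowly. Very small initial steps raise the saturation index from $1/2$ to $1$. Balancing the total step given to each block raises it to $3/2$, and a three-dimensional example shows that this is the limit. No structural assumption on $A$ is needed. To our knowledge, the rates beyond $p=1/2$ and the matching lower bounds are new.

Several ingredients have precedents. Small initial steps are the "warm-up" used in machine learning [12]. The dual energy in Lemma 3.3 follows the approach of [6], and a related argument appears in [13]. Viewing a sweep through the blocks as a perturbed gradient step is classical [14, 15]. The advantage of sampling without replacement for strongly convex problems was shown in [16]. Lemma 4.7 is similar in spirit to the order barrier for splitting methods [17].

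Section 2 states the results, Section 3 collects auxiliary estimates, and Section 4 contains the proofs.

## 2. Main results

As in [2], we assume $\max_i r_i\le2\underline r$. We write
$$B_i:=\frac1{r_i}A_i^*A_i,\qquad \bar B:=\frac1l\sum_{i=1}^lB_i,\qquad \bar\delta:=\frac{\delta}{\sqrt{l\underline r}}.$$

**Assumption 2.1** (Step-size condition). *We have $\|B_i\|\le1$ for all $i$, and $0\le\eta_j\le1$ for all $j$.*

**Assumption 2.2** (Source condition). *For some $p>0$ and $\rho>0$, we have $x^\dagger-x_1=\bar B^pw$ with $\|w\|\le\rho$.*

**Remark 2.3.** Replacing $(A,y^\delta,\eta_j)$ by $(sA,sy^\delta,s^{-2}\eta_j)$ does not change the iterates. Hence Assumption 2.1 is a normalized form of $\eta_j\max_i\|A_i\|^2/r_i\le1$. Taking $s^2=c_0$ shows that it covers the condition $c_0\max_i\|A_i\|^2\le1$ of [2].

A *rule* is a probability law for the sequence $(i_j,\eta_j)_{j\le k}$, with steps in $[0,1]$. It may depend on $k,l,r_i,p,\rho,\delta$, but not on $A$, $x^\dagger$ or $\xi$. Its worst-case error is
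$$\mathcal E:=\sup\mathbb E\|x_{k+1}^\delta-x^\dagger\|^2,$$
where the supremum is over all $\mathcal X,A,x^\dagger,\xi$ satisfying (1.1) and the two assumptions. Unless stated otherwise, $c$ and the constants implied by $\asymp$ are positive and depend only on $p$.

For a sequence $\eta=(\eta_1,\dots,\eta_k)$, put
$$t_j:=\sum_{i\le j}\eta_i,\qquad P_j(\mu):=\prod_{i\le j}(1-\eta_i\mu),\qquad V(\eta):=\max_{0\le\mu\le1}\mu^{2p+1}\sum_{j=1}^k\eta_j^2P_{j-1}(\mu)^2.$$

**Theorem 2.4.** *Let the indices be independent and uniform, and let the steps be deterministic with $T:=t_k\ge1$. Then*
$$\mathcal E\asymp\rho^2T^{-2p}+\bar\delta^2T+\frac{l}{l+T}\,\rho^2V(\eta). \tag{2.1}$$
*For a given $A$, the upper bound holds with the maximum in $V(\eta)$ restricted to $\mu\le\|\bar B\|$.*

**Remark 2.5.** For the steps of [2], the restricted maximum is at most $\|\bar B\|^{2p}\le(\|A\|^2/(l\underline r))^{2p}$, by (3.1) below. Since $l/(l+T)\le(l/T)^{\min(1,2p)}$, we get
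$$\mathbb E\|x_{k+1}^\delta-x^\dagger\|^2\le ck^{-2p(1-\alpha)}+\frac{c\delta^2}{l\underline r}k^{1-\alpha}+\frac c{\underline r^{2p}}k^{-\min(1,2p)(1-\alpha)},$$
with $c$ depending on $\alpha,p,c_0,\rho,\|A\|$. Thus the logarithm, the exponent $3\alpha$ and the last term of (1.3) can be removed. For $1/2<p<1$ our power of $\underline r$ is weaker than the one in (1.3), but Remark 4.6 shows that the latter cannot hold throughout this range.

We now optimize over three nested classes of rules.

- **Class 1:** independent uniform indices and deterministic nonincreasing steps. This contains the schedules of [2], however $c_0$ and $\alpha$ are tuned.
- **Class 2:** independent uniform indices and arbitrary deterministic steps.
- **Class 3:** all rules. This includes index-dependent steps, nonuniform sampling, reshuffling and deterministic orders.

Let $\mathcal E_q(k)$ be the infimum of $\mathcal E$ over Class $q$.

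Our rules in Classes 2 and 3 use the same sequence. Given $T\ge1$ and an integer $m\ge1500\,T$, put $N=\lfloor\log_2T\rfloor$ and
$$m_a:=\left\lceil\frac m{10}\left(\frac1{(a+1)^2}+\frac1{N+1}+\frac1{(N+1-a)^2}\right)\right\rceil,\qquad a=0,\dots,N. \tag{2.2}$$
The *warm-up sequence* $H(m,T)=(h_s)$ consists of the stages $a=0,\dots,N$, in this order. Stage $a$ has $m_a$ entries, each equal to $2^a/m_a$. The numerical constants have not been optimized.

In Class 2 we use the $h_s$ directly as step sizes. In Class 3 we use them as follows.

**Algorithm 1** (Block SGD with balanced steps). For $s=1,2,\dots$, perform the following *sweep* with parameter $h_s$.

1. Mark all blocks as unused.
2. Draw $i_j$ uniformly. If this block is unused, apply (1.2) with $\eta_j=h_s/l$ and mark it as used. Otherwise set $\eta_j=0$.
3. Repeat step 2 until every block is used.

After the last sweep, all steps are zero. We count the idle draws as iterations, although they require no evaluation of $A$. Omitting them gives random reshuffling.

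To state the main theorem, let $\Lambda(T)=\ln(\mathrm eT)$ if $p=1/2$, and $\Lambda(T)=1$ otherwise. Define
$$S_1:=\frac l{l+T}\cdot\frac Tk,\qquad S_2:=\frac l{l+T}\cdot\frac{\Lambda(T)}k,\qquad S_3:=\frac1{Tk^2},$$
$$R_q(k):=\min_{1\le T\le k}\left\{\rho^2T^{-2p}+\frac{\delta^2}{l\underline r}\,T+\rho^2S_q\right\}. \tag{2.3}$$

**Theorem 2.6.** *Let $k\ge1$ and $0\le\bar\delta\le\rho$.*

*(i) For $q=1,2$, we have $\mathcal E_q(k)\asymp R_q(k)$, uniformly in the number and sizes of the blocks. The upper bound is attained by constant steps for $q=1$ and by a warm-up sequence for $q=2$.*

*(ii) Algorithm 1 with a warm-up sequence gives $\mathcal E_3(k)\le c_{p,l}R_3(k)$ if $p\ne3/2$. For $p=3/2$, this holds with an additional factor $\ln^3(\mathrm ek)$.*

*(iii) If $\underline r\ge3$, then $\mathcal E_3(k)\ge cR_3(k)$.*

For $0<\bar\delta\le\rho$, put
$$T_\delta:=(\rho/\bar\delta)^{\frac2{2p+1}},\qquad \varepsilon_\delta:=\rho^{\frac1{2p+1}}\bar\delta^{\frac{2p}{2p+1}}=\rho T_\delta^{-p}=\bar\delta\,T_\delta^{1/2}.$$
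Thus $\varepsilon_\delta$ is the classical optimal accuracy.

**Corollary 2.7.** *Fix $l$ and a sufficiently large constant $M=M(p,l)$. For $q=3$, assume $\underline r\ge3$ and $p\ne3/2$. The following orders are exact, up to constants depending on $p,l,M$.*

| Class $q$ | $\mathcal E_q(k)$ for $\delta=0$ | Least $k$ with $\mathcal E_q(k)\le M\varepsilon_\delta^2$ |
|---|---|---|
| 1 | $\rho^2k^{-\min(2p,1)}$ | $T_\delta^{\max(1,\,2p)}$ |
| 2 | $\rho^2k^{-\min(2p,2)}$ | $T_\delta^{\max(1,\,2p-1)}$ |
| 3 | $\rho^2k^{-\min(2p,3)}$ | $T_\delta^{\max(1,\,p-1/2)}$ |

**Remark 2.8.** The Landweber iteration count $T_\delta$ therefore suffices for $p\le1$ in Class 2 and for $p<3/2$ in Class 3. For $p=2$, the three counts have orders $\delta^{-8/5}$, $\delta^{-6/5}$ and $\delta^{-3/5}$.

The theorem also determines the effect of the block size in Classes 1 and 2. For $n$ equations in blocks of equal size $r$, this size enters (2.3) only through $l/(l+T)=n/(n+rT)$. The stochastic term keeps its order until $r$ reaches about $n/T$, and then decreases like $1/r$.

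For noisy data, the best $T$ in (2.3) depends on $p$ and $\rho$. Our last result requires neither. Define the weighted discrepancy
$$D(x):=\Big(\sum_{i=1}^l\frac{\|A_ix-Q_iy^\delta\|^2}{lr_i}\Big)^{1/2}.$$
Fix $\tau>1$ and $\theta=\min\{1,\tau-1\}/8$. Before sweep $s$ of Algorithm 1, evaluate $D$ at the current iterate $x$, and
$$\text{stop if }D(x)\le\tau\bar\delta;\qquad\text{otherwise take }h_s=\theta\bar\delta/D(x). \tag{2.4}$$
For equal block sizes, the stopping test is $\|Ax-y^\delta\|\le\tau\delta$.

**Theorem 2.9.** *Let $\|B_i\|\le1$ for all $i$, let Assumption 2.2 hold, and let $0<\bar\delta\le\rho$. With probability one, the procedure (2.4) stops, and its output satisfies*
$$\|x_*^\delta-x^\dagger\|\le c_{p,\tau}\,\varepsilon_\delta.$$
*The number of sweeps is at most $c_{p,\tau}$ times $T_\delta$ if $p<1/2$, $T_\delta\ln(\mathrm eT_\delta)$ if $p=1/2$, and $\rho/\bar\delta$ if $p>1/2$.*

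**Remark 2.10.** For polynomially decaying steps, [2, Theorem 2.7] gives convergence in probability, without a rate, for a run independent of the stopping index. Theorem 2.9 uses different steps and bounds the error of the stopped run itself. For $p\ge1/2$, its bound on the number of sweeps exceeds the a priori optimum in Corollary 2.7.

We do not determine the dependence of $\mathcal E_3$ on $l$, or its logarithmic factor at $p=3/2$. The lower bounds in Theorem 2.6 are worst-case statements over $A$. They do not cover steps larger than $1$ or steps computed from the data.

## 3. Technical results

### 3.1. Inequalities for the step sizes

For $\mu\in[0,1]$, steps in $[0,1]$ and $s,t>0$, we have
$$1-t_j\mu\le P_j(\mu)\le\mathrm e^{-t_j\mu},\qquad \sum_{j\ge i}\eta_j\mu P_{j-1}(\mu)^2\le P_{i-1}(\mu)^2,\qquad \mu^s\mathrm e^{-t\mu}\le\Big(\frac s{\mathrm et}\Big)^s. \tag{3.1}$$
The middle inequality follows from $\eta_j\mu P_{j-1}^2\le P_{j-1}^2-P_j^2$. It implies $V(\eta)\le\max_j\eta_j$.

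**Lemma 3.1.** *If $\eta\in[0,1]^k$ and $T=t_k\ge1$, then*
$$\sum_{j=1}^k\eta_j^2P_{j-1}(1/2)^2\ge\frac1{4k},\qquad V(\eta)\ge\frac{c\Lambda(T)}k.$$
*If $\eta$ is nonincreasing, then also $V(\eta)\ge cT/k$.*

*Proof.* Let $i$ be the first index with $t_i\ge1$. For $j\le i$ we have $P_{j-1}(1/2)\ge1/2$, and the Cauchy–Schwarz inequality gives $\sum_{j\le i}\eta_j^2\ge1/k$. This proves the first bound, and hence $V\ge c/k$.

If $\eta$ is nonincreasing and $T>2$, then $k\eta_i\ge T-t_{i-1}\ge T/2$. Hence $\sum_{j\le i}\eta_j^2\ge\eta_it_i\ge T/(2k)$, so $V\ge cT/k$. For $T\le2$ this follows from $V\ge c/k$.

It remains to treat $p=1/2$ with $N=\lfloor\log_2T\rfloor\ge2$. The sets $I_a=\{j:2^{a-1}<t_j\le2^a\}$, $2\le a\le N$, are disjoint, so one of them has at most $k/(N-1)$ elements. Its steps sum to at least $2^{a-1}-1\ge2^{a-2}$. For $\mu=2^{-a-1}$ we have $P_{j-1}(\mu)\ge1/2$ on $I_a$. Therefore
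$$V\ge\frac{\mu^2}4\cdot\frac{4^{a-2}}{|I_a|}\ge\frac{N-1}{256\,k}.\qquad\square$$

When working with a sequence $(h_s)$, we form $t_s$ and $P_s$ from that sequence.

**Lemma 3.2.** *The sequence $H(m,T)$ has at most $m$ entries, and their sum lies in $[T/2,2T]$. Moreover,*
$$h_s\le\tfrac12,\qquad 32mh_s^3\le1+t_s\le2mh_s,\qquad \sum_sh_s^4\le cT^4m^{-3}. \tag{3.2}$$
*For $\sigma\in\{1,3\}$ and $\mu\in[0,1]$,*
$$\mu^{2p+1}\sum_sh_s^{\sigma+1}P_{s-1}(\mu)^2\le\frac c{m^\sigma}\begin{cases}1,&2p>\sigma,\\ \ln^\sigma(\mathrm eT),&2p=\sigma,\\ T^{\sigma-2p},&2p<\sigma.\end{cases} \tag{3.3}$$

*Proof.* Since $\pi^2/3+1<5$, we have $\sum_am_a\le m/2+N+1\le m$. The entries sum to $2^{N+1}-1\in[T/2,2T]$.

Let $s$ belong to stage $a$, and put $b=N-a$. Then
$$2^a\le1+t_{s-1}\le1+t_s\le2^{a+1},\qquad \frac{2^a}m\le h_s\le\frac{10\cdot2^a(b+1)^2}m.$$
For integers $b\ge0$ we have $2^{-b}(b+1)^2\le9/4$ and $4^{-b}(b+1)^6\le64$. Hence $h_s\le22.5\,T/m\le1/2$, and
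$$32mh_s^3\le32000\cdot64\,(T/m)^2\,2^a\le2^a.$$
Also $\sum_sh_s^4=\sum_a16^am_a^{-3}\le1000\,T^4m^{-3}\sum_b16^{-b}(b+1)^6$. This proves (3.2).

By (3.1), the left side of (3.3) is at most
$$\mathrm e^2\sum_{a=0}^N\frac{2^{a(\sigma-2p)}}{m_a^\sigma}(2^a\mu)^{2p+1}\mathrm e^{-2^{a+1}\mu}\le c\max_a\frac{2^{a(\sigma-2p)}}{m_a^\sigma},$$
because the sum of $x^{2p+1}\mathrm e^{-2x}$ over any dyadic progression is bounded by a constant. In the three cases, bound $m_a$ from below by the first, second and third term of (2.2), respectively. $\square$

### 3.2. Random steps and sweeps

Put $\widetilde Q=\sum_i(lr_i)^{-1/2}Q_i$ and $C=\widetilde QA$, as in [2, Lemma 4.1]. Let $K=CC^*$ and $\bar\xi=\widetilde Q\xi$. Then
$$\bar B=C^*C,\qquad B_i=lC^*Q_iC,\qquad \|C\|\le1,\qquad \|Q_iC\|^2\le1/l,\qquad \|\bar\xi\|\le\bar\delta.$$
For an error $e=x-x^\dagger$, the residual $d=Ce-\bar\xi$ has norm $D(x)$. One step of (1.2) reads
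$$e^+=e-\eta lC^*Q_id.$$
Since $\eta l\|Q_iC\|^2\le1$, it satisfies
$$\|e^+\|^2\le\|e\|^2-2\eta l(Q_id,Q_iCe)+\eta l\|Q_id\|^2=\|e\|^2-\eta l\|Q_iCe\|^2+\eta l\|Q_i\bar\xi\|^2. \tag{3.4}$$

**Lemma 3.3.** *For a rule in Class 2, put $\Phi_j=(I-\eta_kB_{i_k})\cdots(I-\eta_{j+1}B_{i_{j+1}})$, with $\Phi_k=I$. Then, for every $u\in\mathcal Y$,*
$$\mathbb E\|\Phi_jC^*u\|^2\le\frac{\|u\|^2+l\|C^*u\|^2}{l+2(t_k-t_j)}.$$

*Proof.* Let $z=C^*u$ and $u^+=u-\eta lQ_iCz$. Then $z^+:=C^*u^+=(I-\eta B_i)z$. Averaging over $i$, and using (3.4) with $\bar\xi=0$, gives
$$\mathbb E\|u^+\|^2=\|u\|^2-2\eta\|z\|^2+l\eta^2\|Cz\|^2,\qquad \mathbb E\|z^+\|^2\le\|z\|^2-\eta\|Cz\|^2.$$
Hence, for every $t\ge0$,
$$\mathbb E\big[\|u^+\|^2+(l+2t+2\eta)\|z^+\|^2\big]\le\|u\|^2+(l+2t)\|z\|^2.$$
Iterate this over the steps $j+1,\dots,k$, starting from $t=0$. $\square$

**Lemma 3.4.** *Consider a sweep with parameter $h\le1/2$, starting from an error $e$ with residual $d$. Whatever the order of the blocks, it ends at*
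$$e-hC^*(d+\zeta)\qquad\text{with}\qquad\|\zeta\|\le2h\|d\|.$$

*Proof.* Number the blocks in their order of use. The $i$-th update is $-hC^*v_i$, where
$$v_i=Q_id-hQ_iCC^*(v_1+\dots+v_{i-1})\in\mathcal Y_i.$$
Put $v=\sum_iv_i$ and $\zeta=v-d$. The $v_i$ are orthogonal, so $\|Q_i\zeta\|\le hl^{-1/2}\|v\|$. Summing the squares gives $\|\zeta\|\le h\|v\|\le h\|d\|+h\|\zeta\|$, and the claim follows. $\square$

## 4. Proof of main results

We compare Block SGD with the Landweber iteration that has the same steps, or the same sweep parameters. Three examples then give the lower bounds.

### 4.1. Approximation and propagation errors

Write $e_j=x_j^\delta-x^\dagger$. Define the Landweber errors and residuals by
$$\bar e_1=e_1,\qquad \bar d_j=C\bar e_j-\bar\xi,\qquad \bar e_{j+1}=\bar e_j-\eta_jC^*\bar d_j.$$
The following estimates are standard.

**Lemma 4.1.** *For steps in $[0,1]$ with $t_k>0$,*
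$$\|\bar e_{k+1}\|^2\le c\rho^2t_k^{-2p}+2\bar\delta^2t_k,\qquad \|\bar d_j\|\le c\rho(1+t_j)^{-p-1/2}+\bar\delta. \tag{4.1}$$
*For any weights $\omega_j\ge0$,*
$$\sum_j\omega_j\|\bar d_j\|^2\le2\rho^2\max_{0\le\mu\le\|\bar B\|}\mu^{2p+1}\sum_j\omega_jP_{j-1}(\mu)^2+2\bar\delta^2\sum_j\omega_j. \tag{4.2}$$

*Proof.* With $\varphi(\mu)=(1-P_k(\mu))/\mu$, induction gives
$$\bar e_{k+1}=-P_k(\bar B)\bar B^pw+\varphi(\bar B)C^*\bar\xi,\qquad \bar d_j=P_{j-1}(K)(Ce_1-\bar\xi).$$
Since $0\le1-P_k(\mu)\le\min(1,t_k\mu)$, we have $\mu\varphi(\mu)^2\le t_k$. Together with (3.1), this proves the first bound. Next,
$$\|\bar d_j\|\le\|\bar B^{p+1/2}P_{j-1}(\bar B)w\|+\bar\delta.$$
The second bound follows from $P_{j-1}(\mu)\le\mathrm e^2\mathrm e^{-(1+t_j)\mu}$. Squaring, summing with the weights and applying the spectral theorem gives (4.2). $\square$

### 4.2. Stochastic error

**Lemma 4.2.** *For a rule in Class 2, we have $\mathbb Ee_{k+1}=\bar e_{k+1}$ and*
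$$\mathbb E\|e_{k+1}-\bar e_{k+1}\|^2\le\sum_{j=1}^k\frac{2l\eta_j^2}{l+2(t_k-t_j)}\|\bar d_j\|^2.$$

*Proof.* Put $z_j=e_j-\bar e_j$ and $u_j=\eta_j(I-lQ_{i_j})\bar d_j$. Then $z_{j+1}=(I-\eta_jB_{i_j})z_j+C^*u_j$, so
$$z_{k+1}=\sum_{j=1}^k\Phi_jC^*u_j.$$
The vector $u_j$ is centered and depends only on $i_j$. The operator $\Phi_j$ and all later summands depend only on $i_{j+1},\dots,i_k$. Hence the summands are centered and orthogonal in $L^2$. Moreover,
$$\mathbb E\|u_j\|^2=(l-1)\eta_j^2\|\bar d_j\|^2,\qquad \mathbb E\|C^*u_j\|^2\le\eta_j^2\,\mathbb E\|lC^*Q_{i_j}\bar d_j\|^2\le\eta_j^2\|\bar d_j\|^2.$$
Now apply Lemma 3.3 conditionally on $i_j$. $\square$

For sweeps we argue along each path. In this context, $e_s$ and $d_s$ denote the error and the residual before sweep $s$, and $\bar e_s,\bar d_s$ are formed with the steps $h_s$. Put $z_s=e_s-\bar e_s$. By Lemma 3.4,
$$z_{s+1}=z_s-h_sC^*(Cz_s+\zeta_s),\qquad \|\zeta_s\|\le2h_s\|d_s\|,\qquad d_s=\bar d_s+Cz_s. \tag{4.3}$$
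Expanding the square and using $h_s\|C\|^2\le1$ gives
$$\|z_{s+1}\|^2\le\|z_s\|^2-h_s\|Cz_s\|^2+h_s\|\zeta_s\|^2. \tag{4.4}$$

**Lemma 4.3.** *Let $e_*$ be the error after all sweeps with parameters $H(m,T)$, performed in arbitrary block orders. If $p\ne3/2$, then*
$$\|e_*\|^2\le c\Big(\rho^2T^{-2p}+\bar\delta^2T+\frac{\rho^2}{Tm^2}\Big).$$
*If $p=3/2$, this holds with the last term multiplied by $\ln^3(\mathrm eT)$.*

*Proof.* By (4.3), $z_s=C^*u_s$, where $u_1=0$ and $u_{s+1}=(I-h_sK)u_s-h_s\zeta_s$. We have $\|(I-h_sK)u_s\|^2\le\|u_s\|^2-h_s\|z_s\|^2$. Young's inequality therefore gives
$$\|u_{s+1}\|^2\le\Big(1+\frac1m\Big)\|u_s\|^2-h_s\|z_s\|^2+2mh_s^2\|\zeta_s\|^2.$$
Let $W_s=\|u_s\|^2+(1+t_{s-1})\|z_s\|^2$. Add $(1+t_s)$ times (4.4), and use $1+t_s\le2mh_s$, to obtain
$$W_{s+1}\le\Big(1+\frac1m\Big)W_s-(1+t_s)h_s\|Cz_s\|^2+4mh_s^2\|\zeta_s\|^2.$$
By (4.3), the last term is at most $32mh_s^4(\|\bar d_s\|^2+\|Cz_s\|^2)$. Since $32mh_s^3\le1+t_s$, it follows that
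$$W_{s+1}\le\Big(1+\frac1m\Big)W_s+32mh_s^4\|\bar d_s\|^2.$$
There are at most $m$ sweeps, $W_1=0$, and the final value of $1+t_s$ exceeds $T$. Hence the final difference $z_*$ satisfies
$$\|z_*\|^2\le\frac{32\,\mathrm e\,m}T\sum_sh_s^4\|\bar d_s\|^2.$$
Apply (4.2), (3.2) and (3.3) with $\sigma=3$. The noise contributes at most $c\bar\delta^2T^3/m^2\le c\bar\delta^2T$. For $p<3/2$, the source term contributes at most $c\rho^2T^{2-2p}/m^2\le c\rho^2T^{-2p}$. For $p\ge3/2$, it gives the last term in the statement. Adding the Landweber error (4.1) completes the proof. $\square$

### 4.3. Lower bounds

In the first two examples, $v_i$ denotes a fixed unit vector in $\mathcal Y_i$.

**Lemma 4.4.** *For every rule and every $T\ge1$,*
$$\mathcal E\ge\tfrac14\rho^2(2T)^{-2p}\,\mathbb P(t_k\le T),\qquad \mathcal E\ge\tfrac17\bar\delta^2T\,\mathbb P(t_k\ge T).$$

*Proof.* Let $\mathcal X=\mathbb R$, $\nu=1/(2T)$ and $A_ix=\sqrt{r_i\nu}\,x\,v_i$, so that $B_i=\nu$ for all $i$. For $w=\rho$ and $\xi=0$, we have $|e_{k+1}|=\rho\nu^pP_k(\nu)$. If $t_k\le T$, then $P_k(\nu)\ge1/2$. This gives the first bound.

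Next let $n=\sum_ir_i\le2l\underline r$, $w=0$ and $\xi=\delta\sum_i\sqrt{r_i/n}\,v_i$. Then $e_{k+1}=(1-P_k(\nu))\delta/\sqrt{n\nu}$. If $t_k\ge T$, its square is at least $(1-\mathrm e^{-1/2})^2\bar\delta^2T\ge\bar\delta^2T/7$. $\square$

**Lemma 4.5.** *For a rule in Class 2 with $T=t_k$, and every $\mu\in(0,1/2]$,*
$$\mathcal E\ge\frac{\rho^2}{16}\cdot\frac l{l+T}\,\mu^{2p+1}\sum_{j=1}^k\eta_j^2P_{j-1}(\mu)^2.$$

*Proof.* Let $b_1,\dots,b_l\in\mathbb R^{l-1}$ be the unit vertices of a centered regular simplex. Thus $\sum_ib_i=0$ and $l^{-1}\sum_ib_ib_i^\top=I/(l-1)$. In $\mathcal X=\mathbb R\oplus\mathbb R^{l-1}$, set
$$\nu=\frac1{2(l+T)},\qquad g_i=\big(\sqrt\mu,\sqrt{(l-1)\nu}\,b_i\big),\qquad A_ix=\sqrt{r_i}\,(g_i,x)v_i.$$
Then $\|B_i\|=\|g_i\|^2\le1$ and $\bar B=\operatorname{diag}(\mu,\nu I)$. Take $w=(\rho,0)$ and $\xi=0$.

Let $X_j$ and $Y_j$ be the expected squared norms of the two components of $e_j$. Expanding $e_{j+1}=e_j-\eta_j(g_{i_j},e_j)g_{i_j}$ gives
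$$\begin{aligned}
X_{j+1}&=(1-2\eta_j\mu)X_j+\mu\eta_j^2(\mu X_j+\nu Y_j)\ge(1-\eta_j\mu)^2X_j,\\
Y_{j+1}&=(1-2\eta_j\nu)Y_j+(l-1)\nu\eta_j^2(\mu X_j+\nu Y_j)\ge(1-\eta_j\nu)^2Y_j+(l-1)\nu\mu\eta_j^2X_j.
\end{aligned}$$
The first line yields $X_j\ge\rho^2\mu^{2p}P_{j-1}(\mu)^2$. Insert this into the second line and iterate. The claim follows because $P_k(\nu)^2\ge1/4$ and $(l-1)\nu\ge l/(4(l+T))$. $\square$

**Remark 4.6.** In this example take $l=2$, $r_1=r_2=r$, $\mu=1/(2r)$, $\rho=1$, $p=5/8$, $\eta_j=j^{-1/4}$ and $k=r^{16}$. Then $\|A\|=1$, and the assumptions of [2] hold. The terms $j\le r$ give a mean squared error of at least $cr^{-7/4}k^{-3/4}$. The right side of (1.3) with $\delta=0$ is $O(r^{-2}k^{-3/4}\ln r)$. So the constant in (1.3) cannot be independent of the block size.

The last example treats every order of the blocks. It uses an indefinite quadratic form that gains a multiple of $\eta_j^2$ at each step, whichever block is chosen.

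**Lemma 4.7.** *Let $\underline r\ge3$ and $T\ge1$. There are an admissible operator $A$ and two source elements of norm $\rho$ with the following property. For every sequence $(i_j,\eta_j)_{j\le k}$ with $\eta_j\in[0,1]$ and $1\le t_k\le T$, the two squared errors for exact data sum to at least $c\rho^2/(Tk^2)$.*

*Proof.* (Step 1) We construct the operator. Choose numbers $\epsilon_i$ with $\sum_i\epsilon_i=0$ and $1/2\le|\epsilon_i|\le1$. For example, use pairs $(1,-1)$, together with one triple $(1,-\frac12,-\frac12)$ if $l$ is odd. On $\mathcal X=\mathbb R^3$, with standard basis $f_1,f_2,f_3$, put
$$B_i=\kappa\begin{pmatrix}\nu&-\epsilon_i\sqrt\nu&0\\-\epsilon_i\sqrt\nu&2&-\epsilon_i\\0&-\epsilon_i&6\end{pmatrix},\qquad \kappa=\frac1{40},\qquad \nu=\frac1{8T}.$$
The quadratic form of $B_i/\kappa$ equals
$$(\sqrt\nu x_1-\epsilon_ix_2)^2+(\epsilon_ix_2-x_3)^2+2(1-\epsilon_i^2)x_2^2+5x_3^2.$$
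Hence $B_i\ge0$. The absolute row sums give $\|B_i\|\le7\kappa<1$. These matrices arise from $A_i=\sqrt{r_i}\,U_iB_i^{1/2}$, where $U_i:\mathbb R^3\to\mathcal Y_i$ is an isometry. Their mean is $\bar B=\kappa\operatorname{diag}(\nu,2,6)$.

(Step 2) We run the iteration backwards. Let $\phi_k=f_1$ and $\phi_{j-1}=(I-\eta_jB_{i_j})\phi_j$. For exact data, symmetry gives
$$(e_{k+1},f_1)=(e_1,\phi_0). \tag{4.5}$$
Write $\phi_j=(X_j,\sqrt\nu\,Y_j,\sqrt\nu\,Z_j)$. With $s=\kappa\eta_j$ and $\epsilon=\epsilon_{i_j}$, one backward step adds $s(\dot X,\dot Y,\dot Z)$ to $(X,Y,Z)$, where
$$\dot X=\nu(\epsilon Y-X),\qquad \dot Y=\epsilon(X+Z)-2Y,\qquad \dot Z=\epsilon Y-6Z.$$
The matrix of this step has absolute row sums at most one. Hence $|X_j|,|Y_j|,|Z_j|\le1$ for all $j$. It follows that $|\dot X|\le2\nu$, and so
$$X_j\ge1-2\nu\kappa T\ge\tfrac12. \tag{4.6}$$

(Step 3) Consider the form
$$J(X,Y,Z)=Y^2-2XZ-(1-\nu)Z^2.$$
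After one step its value is $J+sL+s^2J(\dot X,\dot Y,\dot Z)$. All terms containing $\epsilon$ cancel in $L$, which leaves
$$\begin{aligned}L&=-4Y^2+(12+2\nu)XZ+12(1-\nu)Z^2\\&=-(6+\nu)J+(2+\nu)Y^2+(6-\nu)(1-\nu)Z^2\\&\ge-(6+\nu)J+2(Y^2+Z^2).\end{aligned}$$
For the second-order term we use
$$\dot Y^2\ge\tfrac18X^2-5(Y^2+Z^2),\qquad \dot X^2\le\tfrac1{32}(X^2+Y^2),\qquad \dot Z^2\le37(Y^2+Z^2).$$
These give
$$J(\dot X,\dot Y,\dot Z)\ge\dot Y^2-\dot X^2-2\dot Z^2\ge\tfrac1{16}X^2-80(Y^2+Z^2).$$
Since $s\le1/40$, we have $80s^2\le2s$. Writing $J_j=J(X_j,Y_j,Z_j)$ and using (4.6), we conclude that
$$J_{j-1}\ge\big(1-(6+\nu)\kappa\eta_j\big)J_j+\frac{\kappa^2}{64}\eta_j^2.$$

(Step 4) We have $J_k=0$ and $(6+\nu)\kappa\le1/2$. Thus every $J_j$ is nonnegative, and Lemma 3.1 yields
$$J_0\ge\frac{\kappa^2}{64}\sum_{j=1}^k\eta_j^2P_{j-1}(1/2)\ge\frac{\kappa^2}{256\,k}.$$
On the other hand, $J_0\le|Y_0|+2|Z_0|$. Hence $Y_0^2+Z_0^2\ge c/k^2$. By (4.5), the squared errors for $w=\rho f_2$ and $w=\rho f_3$ sum to at least
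$$\rho^2(2\kappa)^{2p}\,\nu\,(Y_0^2+Z_0^2)\ge\frac{c\rho^2}{Tk^2}.\qquad\square$$

### 4.4. The optimal error bounds

*Proof of Theorem 2.4.* Apply (4.2) to the weights $\omega_j=2l\eta_j^2/(l+2(T-t_j))$ of Lemma 4.2. They satisfy $\omega_j\le2\eta_j$, so $\sum_j\omega_j\le2T$.

The indices with $t_j\le T/2$ contribute at most $2lV(\eta)/(l+T)$ to the maximum in (4.2), and only $\mu\le\|\bar B\|$ is involved. Let $i$ be the first remaining index. Then $t_{i-1}\ge T/2-1$, and (3.1) gives
$$\mu^{2p+1}\sum_{j\ge i}\omega_jP_{j-1}(\mu)^2\le2\mu^{2p}P_{i-1}(\mu)^2\le2\mathrm e^2\mu^{2p}\mathrm e^{-T\mu}\le cT^{-2p}.$$
Together with (4.1), this proves the upper bound.

Lemma 4.4 bounds $\mathcal E$ from below by a constant times each of the first two terms of (2.1). Since $P_j(\mu)\le P_j(\mu/2)$, restricting the maximum in $V$ to $\mu\le1/2$ loses at most a factor $2^{2p+1}$. Lemma 4.5 therefore gives the third term. $\square$

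*Proof of Theorem 2.6.* (Upper bounds) Let $T$ attain the minimum in (2.3). For $q=1$, take $\eta_j=T/k$. Then $V\le T/k$, and Theorem 2.4 applies.

For $q=2$, put $m=k$. For $q=3$, put $k_l=\lceil l\ln(2l)\rceil$ and $m=\lfloor k/(4k_l)\rfloor$, and allow constants to depend on $l$. If $m<1500$, then $T\le k$ is bounded, and zero steps give $\mathcal E\le\rho^2\le c\rho^2T^{-2p}$. Otherwise let $T'=\min(T,m/1500)$. Then $T'\ge1$ and $T'\asymp T$.

For $q=2$, use $H(m,T')$ followed by zeros. By (3.3) with $\sigma=1$, we have $V\le c\Lambda(T)/k$ if $p\ge1/2$. If $p<1/2$, we have $V\le cT^{1-2p}/k\le cT^{-2p}$. Theorem 2.4 gives the claim.

For $q=3$, use Algorithm 1 with $H(m,T')$. A window of $k_l$ consecutive draws contains every index with probability at least $1-l\mathrm e^{-k_l/l}\ge1/2$. Each window that does so completes a sweep. The $k$ draws contain $4m$ disjoint windows. By Hoeffding's inequality, all sweeps are therefore completed with probability at least $1-\mathrm e^{-m/2}$.

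On this event, Lemma 4.3 gives the required bound, because $m\asymp k$. On its complement, (3.4) gives $\|e_{k+1}\|^2\le\rho^2+2\bar\delta^2T'$. Since $\mathrm e^{-m/2}\le cT^{-2p}$, this proves (ii).

(Lower bounds) Fix a rule in Class $q$. If $\mathbb P(t_k<1)\ge1/4$, Lemma 4.4 with $T=1$ gives $\mathcal E\ge c\rho^2$. This suffices, because $R_q(k)\le3\rho^2$.

Otherwise choose a median $T\in[1,k]$ of $t_k$. Lemma 4.4 gives
$$\mathcal E\ge c(\rho^2T^{-2p}+\bar\delta^2T).$$
For $q=1,2$ we have $t_k=T$, and Theorem 2.4 with Lemma 3.1 gives $\mathcal E\ge c\rho^2S_q$. For $q=3$ we have $\mathbb P(1\le t_k\le T)\ge1/4$. The two problems in Lemma 4.7 do not depend on the realized sequence, so taking expectations gives $\mathcal E\ge c\rho^2S_3$. In every case, $\mathcal E\ge cR_q(k)$. $\square$

*Proof of Corollary 2.7.* For fixed $l$, we have $S_1\asymp1/k$ and $S_2\asymp\Lambda(T)/(Tk)$. For $p=1/2$, the term $\rho^2S_2$ is dominated by the first term of (2.3), so $\Lambda$ may be ignored. If $\delta=0$, the choice $T=k$ is then optimal up to constants, which gives the stated errors.

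Let $\delta>0$. If $R_q(k)$ is at most a constant times $\varepsilon_\delta^2$, the first two terms of (2.3) force the minimizer to satisfy $T\asymp T_\delta$. The conditions $T\le k$ and $S_q\le cT_\delta^{-2p}$ then give the lower bounds on $k$. Conversely, for $k$ at least as large as the tabulated value, the choice $T=T_\delta$ gives $R_q(k)\le c_{p,l}\varepsilon_\delta^2$. $\square$

### 4.5. Convergence rate under the discrepancy principle

*Proof of Theorem 2.9.* Here constants may depend on $p$ and $\tau$. Almost surely, every index is drawn infinitely often, so every sweep that starts also ends. Fix such a path. We use the sweep notation of Subsection 4.2, with the parameters $h_s$ realized on this path.

(Step 1) Suppose that at least $m\ge1$ sweeps are performed. For $s\le m$, (2.4) and (4.3) give
$$\|d_s\|>\tau\bar\delta,\qquad h_s\le\theta\le\tfrac18,\qquad \|\zeta_s\|\le2\theta\bar\delta.$$
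Summing (4.4) yields $\sum_{s\le m}h_s\|Cz_s\|^2\le4\theta^2\bar\delta^2t_m$. By the Cauchy–Schwarz inequality,
$$\sum_{s\le m}h_s\|Cz_s\|\le2\theta\bar\delta\,t_m. \tag{4.7}$$
By (4.1), we also have
$$\|d_s\|\le\bar\delta+c\rho(1+t_s)^{-p-1/2}+\|Cz_s\|. \tag{4.8}$$
Average (4.8) with weights $h_s$ over those $s\le m$ with $t_s>t_m/2$. Their total weight is at least $t_m/2$, so (4.7) gives
$$(\tau-1)\bar\delta\le c\rho\,t_m^{-p-1/2}+4\theta\bar\delta.$$
Since $4\theta\le(\tau-1)/2$, it follows that $t_m\le cT_\delta$.

(Step 2) By (2.4), (4.7) and (4.8),
$$m\theta\bar\delta=\sum_{s\le m}h_s\|d_s\|\le2\bar\delta\,t_m+c\rho\int_0^{t_m}(1+t)^{-p-1/2}\,dt.$$
Insert $t_m\le cT_\delta$ and $\rho/\bar\delta=T_\delta^{p+1/2}$. This gives the stated bounds on $m$. In particular, the procedure stops.

(Step 3) Let $m\ge0$ now be the total number of sweeps, and let $e_*$ be the final error. The stopping test gives $\|Ce_*\|\le(\tau+1)\bar\delta$. By Lemma 3.4,
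$$e_*=-P_m(\bar B)\bar B^pw+C^*v,\qquad v=\sum_{s\le m}h_s\prod_{i=s+1}^m(I-h_iK)(\bar\xi-\zeta_s).$$
In particular, $\|v\|\le2\bar\delta\,t_m\le c\bar\delta\,T_\delta$. Let $F$ be the spectral projection of $\bar B$ for the interval $[0,1/T_\delta]$. Then
$$\|Fe_*\|\le\rho T_\delta^{-p}+T_\delta^{-1/2}\|v\|\le c\varepsilon_\delta,\qquad \|(I-F)e_*\|\le T_\delta^{1/2}\|Ce_*\|\le(\tau+1)\varepsilon_\delta.$$
Adding these two bounds completes the proof. $\square$

## References

1. H. W. Engl, M. Hanke, A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.
2. R. Wang, D.-H. Chen, T. Cheng, D. Jiang, Block stochastic gradient descent for linear ill-posed problems in Hilbert spaces under the power-type source condition, *Electron. Res. Arch.*, **34** (2026), 7779–7810.
3. B. Jin, X. Lu, On the regularizing property of stochastic gradient descent, *Inverse Probl.*, **35** (2019), 015004.
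4. T. Jahn, B. Jin, On the discrepancy principle for stochastic gradient descent, *Inverse Probl.*, **36** (2020), 095009.
5. S. Lu, P. Mathé, Stochastic gradient descent for linear inverse problems in Hilbert spaces, *Math. Comput.*, **91** (2022), 1763–1788.
6. Q. Jin, X. Lu, L. Zhang, Stochastic mirror descent method for linear ill-posed problems in Banach spaces, *Inverse Probl.*, **39** (2023), 065010.
7. T. Jahn, L. Pillaud-Vivien, A. Schertzer, Minimax-optimal early stopping for SGD via the discrepancy principle, preprint, 2026, arXiv:2609.11273.
8. Q. Jin, On convergence rates of stochastic mirror descent method under the discrepancy principle, preprint, 2026, arXiv:2611.38552.
9. B. Jin, Z. Zhou, J. Zou, On the saturation phenomenon of stochastic gradient descent for linear inverse problems, *SIAM/ASA J. Uncertainty Quantif.*, **9** (2021), 1553–1588.
10. N. Colomban, F. Bach, F. Schaipp, Asymptotic risk of learning-rate schedules for least-squares regression with discretely distributed features, preprint, 2026, arXiv:2610.16518.
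11. B. Grimmer, Q. Shen, Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization, preprint, 2026, arXiv:2610.42048.
12. P. Goyal et al., Accurate, large minibatch SGD: Training ImageNet in 1 hour, preprint, 2017, arXiv:1706.02677.
13. R. Berthier, F. Bach, P. Gaillard, Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model, in *Advances in Neural Information Processing Systems*, **33** (2020).
14. D. P. Bertsekas, J. N. Tsitsiklis, Gradient convergence in gradient methods with errors, *SIAM J. Optim.*, **10** (2000), 627–642.
15. S. Kindermann, A. Leitão, Convergence rates for Kaczmarz-type regularization methods, *Inverse Probl. Imaging*, **8** (2014), 149–172.
16. M. Gürbüzbalaban, A. Ozdaglar, P. A. Parrilo, Why random reshuffling beats stochastic gradient descent, *Math. Program.*, **186** (2021), 49–84.
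17. Q. Sheng, Solving linear partial differential equations by exponential splitting, *IMA J. Numer. Anal.*, **9** (1989), 199–212.
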